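# When Can Reputational Algorithm Aversion Be Cured?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers who know their own skill may override a better algorithm in order to look skilled. I ask what a firm can do about this when it cannot write wage contracts or hide the algorithm's output, the decision or the outcome. I use the binary, two-skill model of Weitzner (2024) and let the algorithm's confidence vary across cases. Every mechanism must satisfy one chi-square inequality. The inequality is also sufficient for every symmetric rule that overrides only after a disagreement and gives the high-skill worker at least as much say. This yields an exact condition for the first-best to be an equilibrium outcome of some mechanism. The condition fails when confidence is constant and lies between the two skill levels. It holds when the algorithm beats both types of worker often enough. The firm then collects a sealed forecast before revealing the algorithm's output, and forgives some errors of workers who admit to low skill.

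## 1 Introduction

Professionals often make too little use of accurate algorithms (Dietvorst et al., 2015; Agarwal et al., 2023). Weitzner (2024) gives a rational explanation. If only skilled workers should override an algorithm, then an override advertises skill, and unskilled workers will override too. A field experiment by Almog (2025) supports this channel: workers rely less on AI, and perform worse, when an evaluator can see their reliance.

Can the firm fix this? Weitzner notes that long-term contracts would work, as would hiding the algorithm from evaluators, but that both are often impractical. He argues informally that collecting the worker's own forecast or delaying the algorithm would not work, and he leaves the problem open. Yet a firm has many other options. It can question the worker in private, ration his authority, and choose what to say about him afterwards.

In this paper, I consider all such mechanisms at once. There are no transfers, and the labor market always sees the algorithm's output, the decision and the outcome. As in Weitzner's model, the outcome is binary and symmetric, there are two skill levels, and the worker's payoff is the market's belief that he is high-skill. I add one feature: the algorithm may be more confident in some cases than in others.

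To see why this matters, suppose the worker must privately submit a forecast, and say whether he is skilled, before he sees the algorithm. Sometimes the algorithm turns out to be so confident that no worker should override it. The firm then ignores the forecast, but later announces whether it was correct. In doing so, it quietly forgives some errors of workers who admitted to low skill. This rewards honesty at no cost in accuracy. The cases in which the worker is useless can thus pay for his honesty in the cases where he is useful.

My main result shows exactly how far this idea goes. Every decision rule that any mechanism can implement satisfies a single chi-square inequality. Conversely, sealed forecasts and suitable public statements implement every *ordered* rule that satisfies it. A rule is ordered if it treats the two outcomes symmetrically, overrides only when the worker disagrees with the algorithm, and gives the high-skill worker at least as much say. The first-best and Weitzner's equilibrium are both ordered.

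I next derive a necessary and sufficient condition for the first-best. It compares how often the algorithm beats both types of worker with how often it falls between them. When the condition holds, algorithm aversion can be eliminated. If the in-between cases occur at all, the worker must report before he learns the algorithm's confidence.

In Weitzner's constant-confidence model the conclusion is very different. Some mechanism always beats both the worker alone and the algorithm alone, but the gain is at most of second order in the skill gap. In his numerical example, no mechanism recovers even one percent of the worker's potential contribution.

Finally, the positive result extends to finitely many outcomes, decisions and skill levels. If higher skill means better information and some nondegeneracy conditions hold, every sufficiently accurate, conditionally independent algorithm can be used efficiently.

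The model belongs to the literature on career concerns and reputational cheap talk (Holmström, 1999; Scharfstein and Stein, 1990; Ottaviani and Sørensen, 2006). Avery and Chevalier (1999) and Levy (2004) show that experts who know their ability contradict public information too often. Several papers compare particular remedies. Prat (2005) studies concealing actions. Backus and Little (2020) study which checks induce experts to admit uncertainty. Lukyanov et al. (2025) study payments after failure and confidential review for an adviser who does not know her ability. Deb et al. (2018) optimize over mechanisms, but their principal commits to the reward itself, a hiring decision. Here the reward is a Bayesian belief, and the firm's own decisions leak what the worker has told it.

On the technical side, it is well known that noisy mediation can improve communication (Goltsman et al., 2009). Choosing grades to minimize one type's gain from lying is a disclosure problem of the kind studied by Rayo and Segal (2010), and Doval and Smolin (2024) use such problems to describe feasible reputational payoffs. My contribution is to solve this problem jointly with public decisions and all of the worker's reporting constraints.

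## 2 Model Setup

A firm makes a decision $d\in\{0,1\}$ and wants it to match a state $\omega\in\{0,1\}$. The two states are equally likely. The firm has a worker and an algorithm.

### 2.1 Information Structure

The worker privately knows his skill $\theta\in\{L,H\}$, which is independent of $\omega$, with $\Pr(H)=\pi\in(0,1)$. He privately observes a signal $s\in\{0,1\}$. In either state it is correct with probability $\upsilon_\theta$, where $\frac12<\upsilon_L<\upsilon_H<1$. Let
$$\bar\upsilon=\pi\upsilon_H+(1-\pi)\upsilon_L,\qquad \Delta=\upsilon_H-\upsilon_L .$$

The algorithm produces a forecast $a\in\{0,1\}$ and a confidence $\alpha$, and the forecast is correct with probability $\alpha$. The pair $(\alpha,\mathbf 1\{a=\omega\})$ is independent of $(\theta,s,\omega)$. Confidence takes finitely many values in $[\frac12,1]$. To avoid ties, none equals $\upsilon_L$ or $\upsilon_H$.

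An *override* is a decision $d\ne a$. The *first-best* follows the worker's signal if $\upsilon_\theta>\alpha$ and the algorithm otherwise. I call a confidence level *weak* if $\alpha<\upsilon_L$, *disputed* if $\upsilon_L<\alpha<\upsilon_H$, and *decisive* if $\alpha>\upsilon_H$.

### 2.2 Mechanisms, Worker's Objective and Equilibrium Concept

A *mechanism* is any finite procedure in which the firm exchanges private messages with the worker and reaches a decision. It may be random and have many rounds. The firm knows $(a,\alpha)$ and may reveal any part of it at any stage. It may also let the worker decide. Once $\omega$ is realized, the firm issues a public statement $z$, which may depend on everything it has seen. The firm commits to the mechanism.

The market observes the *public facts* $y=(\alpha,a,d,\omega)$ and the statement $z$. I call $(y,z)$ the *record*. The worker's payoff is the market's posterior $\mu(y,z)$ that he is high-skill. The solution concept is perfect Bayesian equilibrium.

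A *decision rule* gives the distribution of $d$ for each $(\theta,s,a,\alpha)$. It is *implementable* if it arises in some equilibrium of some mechanism.

**Definition 1.** *A decision rule is ordered if it never overrides when $s=a$, and overrides with probability $q_\theta(\alpha)$ when $s\neq a$, where $q_L(\alpha)\le q_H(\alpha)$.*

The accuracy of such a rule is
$$E\big[\alpha+\pi(\upsilon_H-\alpha)q_H(\alpha)-(1-\pi)(\alpha-\upsilon_L)q_L(\alpha)\big].\tag{1}$$
In Weitzner's game, $\pi=\frac12$ and $\alpha$ is constant and disputed. The firm shows the worker $a$, lets him decide and says nothing. The informative equilibrium has $0<q_L<q_H=1$.

## 3 Benchmark: A Decisive Algorithm

Suppose first that the algorithm is always decisive, so that the firm sets $d=a$. Consider the following procedure. The worker privately submits a claim about his skill and a forecast. After the outcome, the firm announces "pass" or "fail". A correct forecast passes. An incorrect forecast fails, except that it is forgiven, and passes, with probability $f$ if the worker claimed low skill.

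Let $G$ be the low-skill worker's gain from claiming high skill, when he reports his signal honestly and the market expects truthful reports. Define
$$B=\sqrt{\upsilon_H\bar\upsilon}+\sqrt{(1-\upsilon_H)(1-\bar\upsilon)},\qquad
\upsilon^*=\frac{\sqrt{\upsilon_H\bar\upsilon}}{B},\qquad
\kappa=\frac{\pi(1-B^2)}{1-\pi}.$$
Since $\bar\upsilon\neq\upsilon_H$, we have $B<1$ and $\kappa>0$. The odds of $\upsilon^*$ are the geometric mean of the odds of $\bar\upsilon$ and $\upsilon_H$, so $\bar\upsilon<\upsilon^*<\upsilon_H$.

**Proposition 1.** *In the benchmark, $G=0$ when $f=0$. The minimum of $G$ is $-\kappa$, attained at*
$$f^*=\frac{\upsilon^*-\bar\upsilon}{(1-\pi)(1-\upsilon_L)}\in(0,1).$$

*Proof.* The overall pass rate is $P=\bar\upsilon+f(1-\pi)(1-\upsilon_L)$. The posteriors after a pass and a fail are $\pi\upsilon_H/P$ and $\pi(1-\upsilon_H)/(1-P)$. A false claim lowers the low-skill worker's pass rate by $(P-\bar\upsilon)/(1-\pi)$. Hence
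$$G=\frac{\pi}{1-\pi}\left[\frac{\upsilon_H\bar\upsilon}{P}+\frac{(1-\upsilon_H)(1-\bar\upsilon)}{1-P}-1\right].$$
This is zero at $P=\bar\upsilon$. By the Cauchy–Schwarz inequality, the two fractions in brackets sum to at least $B^2$, with equality at $P=\upsilon^*$. ∎

Forgiveness rewards an admission of low skill, but too much of it devalues a pass. The rate $f^*$ balances these two effects.

## 4 General Algorithm

I now allow any distribution of confidence. Fix a decision rule, and let $M$ be the distribution of the public facts that it induces. Let $P^*$ be their distribution when the rule for a high-skill worker is applied to a signal of accuracy $\upsilon^*$. Write
$$\chi(u,v)=\frac{(u-v)^2}{v(1-v)},\qquad \chi(0,0)=0,\qquad \beta=\chi(\upsilon^*,\bar\upsilon)=\frac1{B^2}-1 .$$
The key condition is
$$\sum_y\frac{(P^*(y)-M(y))^2}{M(y)}\le\beta .\tag{2}$$
All sums run over events of positive probability. By Cauchy–Schwarz, merging events cannot increase a sum of this form.

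For an ordered rule, the probabilities of an override when the algorithm is right and when it is wrong are, given $\alpha$,
$$e=\pi(1-\upsilon_H)q_H+(1-\pi)(1-\upsilon_L)q_L,\qquad g=\pi\upsilon_Hq_H+(1-\pi)\upsilon_Lq_L .$$
Condition (2) then becomes
$$E[C(\alpha)]\le\beta,\qquad C(\alpha)=\alpha\,\chi\big((1-\upsilon^*)q_H,\,e\big)+(1-\alpha)\,\chi\big(\upsilon^*q_H,\,g\big).\tag{3}$$

To implement an ordered rule, I use a *sealed-forecast mechanism*. Before seeing the algorithm's output, the worker privately submits a skill claim and a forecast. The firm applies the rule to these reports and later announces a grade. If the worker claimed high skill, or if there was an override, he passes exactly when his forecast was correct.

It remains to grade low-skill claims on the event $F=\{d=a\}$. Fix $\alpha$ and whether the algorithm was right. Call this a *cell*, and compute probabilities conditional on it under truthful reporting. Let $b_+$ and $b_-$ be the probabilities of $F$ after a high-skill claim with a correct and an incorrect forecast:
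$$(b_+,b_-)=\begin{cases}(1,\;1-q_H)&\text{if } a=\omega,\\(1-q_H,\;1)&\text{if } a\ne\omega.\end{cases}$$
Then $P^*(F)=\upsilon^*b_++(1-\upsilon^*)b_->0$. Set $\tau=M(F)/P^*(F)$. The firm passes just enough low-skill claims that
$$\Pr(F,\text{pass})=\tau\upsilon^*b_+,\qquad \Pr(F,\text{fail})=\tau(1-\upsilon^*)b_- .\tag{4}$$
Correct forecasts have priority: an incorrect one can pass only if all correct ones do.

Let $h_+$ and $h_-$ be the expected payoffs from claiming high skill with a correct and an incorrect forecast. Define $\ell_+$ and $\ell_-$ in the same way for a low-skill claim. Let $D$ be the high-skill worker's truthful payoff minus the low-skill worker's. As before, $G$ is the low-skill worker's gain from a false claim.

**Lemma 1.** *For every ordered rule, the grades in (4) are feasible. In every cell, and hence on average,*
$$0\le h_+-\ell_+\le D/\upsilon_H .\tag{5}$$

*Proof.* See Appendix. ∎

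The worker can lie about his skill, his signal or both. The next lemma reduces all of these deviations to one.

**Lemma 2.** *Suppose the worker submits a claim and a forecast before seeing the algorithm's output, and the mechanism treats the two states symmetrically. If (5) holds and $G=0$, truthful reporting is an equilibrium.*

*Proof.* See Appendix. ∎

I can now state the main result.

**Proposition 2 (Implementability).** *Every implementable decision rule satisfies (2). An ordered rule is implementable if and only if it satisfies (3).*

*Proof.* For necessity, take any equilibrium of any mechanism. Let $P_\theta$ be the distribution of the record for type $\theta$, and extend $M=\pi P_H+(1-\pi)P_L$ to records. On the equilibrium path, $\mu=\pi P_H/M$.

Let $H_+$ and $H_-$ be the distributions of the high-skill worker's record given $s=\omega$ and given $s\ne\omega$. Then $P_H=\upsilon_HH_++(1-\upsilon_H)H_-$, and $P^*$ extends to records as $\upsilon^*H_++(1-\upsilon^*)H_-$.

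The low-skill worker can copy the high-skill worker's entire strategy. Given whether $s=\omega$, the distribution of $(s,\omega,a,\alpha)$ does not depend on skill. Copying therefore produces the distribution $Q=\upsilon_LH_++(1-\upsilon_L)H_-$, which stays on the equilibrium path. The gain is $G=\sum(Q-P_L)\mu$. Let
$$N=\pi P_H+(1-\pi)Q=\bar\upsilon H_++(1-\bar\upsilon)H_- .$$
Since $(1-\pi)(Q-P_L)=N-M$,
$$G=\frac{\pi}{1-\pi}\left[\sum_{y,z}\frac{NP_H}{M}-1\right].\tag{6}$$
At each record, Cauchy–Schwarz gives
$$NP_H\ge\Big(\sqrt{\upsilon_H\bar\upsilon}\,H_++\sqrt{(1-\upsilon_H)(1-\bar\upsilon)}\,H_-\Big)^2=B^2(P^*)^2 .$$
A second application, to the sum over $z$, gives
$$\sum_{y,z}\frac{NP_H}{M}\;\ge\;B^2\sum_{y,z}\frac{P^*(y,z)^2}{M(y,z)}\;\ge\;B^2\sum_y\frac{P^*(y)^2}{M(y)}.\tag{7}$$
The last sum is one plus the left side of (2). Equilibrium requires $G\le0$, so (2) follows.

For sufficiency, take an ordered rule satisfying (3) and use the sealed-forecast mechanism. After a high-skill claim, the grade shows whether the forecast was correct. Thus $H_+H_-=0$ at every record, and the first inequality in (7) is an equality. The second is an equality because $P^*/M$ does not depend on the grade given $y$: it equals $1/\tau$ on $F$ by (4), and after an override $y$ determines the grade. Hence
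$$G=\frac{\pi B^2}{1-\pi}\big(E[C(\alpha)]-\beta\big),\tag{8}$$
which is at most zero.

If $G<0$, let the firm publish the skill claim instead of the grade with an independent probability $\varepsilon$. This changes neither the decisions nor the posteriors that follow a grade. When the claim is published, $h_\pm=1$, $\ell_\pm=0$ and $G=D=1$, so (5) holds on that event too. Choose $\varepsilon$ to make $G=0$ overall. Lemmas 1 and 2 then show that truthful reporting is an equilibrium. ∎

Condition (3) is a budget constraint. A case in which the firm always follows the worker costs exactly $\beta$, and a case in which it ignores him costs nothing. A case in which it follows only the high-skill worker costs more than $\beta$. Because the worker reports before he knows the case, the budget need only hold on average.

To apply this to the first-best, define
$$t(\alpha)=(1-\pi)\left[\frac{\alpha(1-\upsilon_L)}{1-\pi(1-\upsilon_H)}+\frac{(1-\alpha)\upsilon_L}{1-\pi\upsilon_H}\right]>0 .$$

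**Proposition 3 (Eliminating Algorithm Aversion).** *The first-best is implementable if and only if*
$$E\big[t(\alpha)\,\mathbf 1\{\upsilon_L<\alpha<\upsilon_H\}\big]\;\le\;\kappa\,\Pr(\alpha>\upsilon_H).\tag{9}$$
*Suppose in addition that some confidence level is disputed.*

*(i) If (9) holds, it suffices to collect sealed reports and grade them only in decisive cases, as in the benchmark, with a suitable $f\le f^*$. If (9) is strict, $f$ can be chosen to make truthful reporting strictly optimal.*

*(ii) No mechanism in which the worker learns $\alpha$ before sending any message implements the first-best. In particular, no mechanism does so when $\alpha$ is constant.*

*Proof.* The first-best is ordered. By Proposition 2 and (8), it is implementable exactly when its sealed-forecast mechanism has $G\le0$. I compute $G$ at each confidence level.

If $\alpha$ is weak, the two claims are treated identically and the gain is zero. If $\alpha$ is decisive, then $\tau=1$ and (4) is the benchmark with $f=f^*$, so the gain is $-\kappa$.

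If $\alpha$ is disputed, the public facts determine the grade. An override yields a posterior of one. Following the algorithm yields $\pi\upsilon_H/(1-\pi(1-\upsilon_H))$ when it is right and $\pi(1-\upsilon_H)/(1-\pi\upsilon_H)$ when it is wrong. A false claim replaces these two posteriors by one with probabilities $\alpha(1-\upsilon_L)$ and $(1-\alpha)\upsilon_L$. The gain is therefore $t(\alpha)$. Averaging over $\alpha$ gives (9).

For (i), grades outside the decisive cases add no information and can be dropped. The overall gain is continuous in $f$, positive at $f=0$ and nonpositive at $f^*$. Let $f_0$ be its largest root in $[0,f^*]$. In decisive cases $h_+=\ell_+$ and $D\ge0$ for every $f$, so (5) still holds. Lemma 2 applies at $f_0$.

The disputed cases make $h_+>\ell_+$ overall. By the last step in the proof of Lemma 2, the only binding constraint at $f_0$ is then $G\le 0$. If (9) is strict, raising $f$ slightly makes that constraint strict too.

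For (ii), both the worker and the market know $\alpha$. Conditioning on a disputed $\alpha$ therefore gives an equilibrium of a mechanism with constant confidence. For that distribution of confidence, (9) fails. ∎

For example, let $\pi=\frac12$, $\upsilon_L=0.6$ and $\upsilon_H=0.9$. Let confidence be $0.99$ in nine cases out of ten and $0.75$ otherwise. Then $\kappa\approx0.0402$ and $t(0.75)\approx0.294$, so (9) holds strictly. The algorithm alone errs $3.4\%$ of the time, and no rule that treats the two types alike does better. Sealed forecasts attain the first-best error rate of $2.65\%$.

## 5 Labor Market Implications

In Weitzner's equilibrium, a worker with the algorithm can be less accurate than the algorithm alone, which gives the firm a reason to replace him. The next result shows that the firm can always avoid this.

**Proposition 4.** *(i) If some confidence level is disputed, some mechanism has accuracy strictly above $E[\max\{\alpha,\bar\upsilon\}]$. It therefore beats both the algorithm alone and the worker alone.*

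*(ii) Suppose that $\alpha\ge\bar\upsilon$ always, or that $\alpha$ is constant and disputed. Among implementable rules that never override when $s=a$, the highest accuracy is the maximum of (1) subject to (3) and $0\le q_L\le q_H\le1$.*

*Proof.* For (i), start from the rule with $q_H=q_L=1$ when $\alpha<\bar\upsilon$ and $q_H=q_L=0$ otherwise. Its accuracy is $E[\max\{\alpha,\bar\upsilon\}]$, and $C\le\beta$ at every confidence level. Take a disputed $\alpha$. If $\alpha\geq\bar\upsilon$, raise $q_H(\alpha)$ slightly. This keeps $C(\alpha)\le\beta$, because $C(\alpha)\to0$ as $q_H\to0$. If $\alpha<\bar\upsilon$, lower $q_L(\alpha)$ slightly. This reduces $C(\alpha)$, because at $q_H=q_L=1$,
$$\frac{\partial C}{\partial q_L}=(1-\pi)(\alpha-\upsilon_L)\left[\Big(\frac{\upsilon^*}{\bar\upsilon}\Big)^2-\Big(\frac{1-\upsilon^*}{1-\bar\upsilon}\Big)^2\right]>0 .$$
Either change raises (1), and the new rule is implementable by Proposition 2.

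For (ii), every feasible point of the program is implementable. Conversely, take an implementable rule that never overrides when $s=a$. Let $q_\theta(\alpha)$ be its override probability given $s\ne a$, averaged over the two values of $a$. Its accuracy is (1). Merging the two values of $a$ in (2), within each cell and override status, gives (3).

Suppose $q_L>q_H$ at some $\alpha$. If $\alpha\ge\bar\upsilon$, accuracy there is at most $\alpha+q_H(\bar\upsilon-\alpha)\le\alpha$. Setting both probabilities to zero is then weakly better and makes $C(\alpha)=0$. If $\alpha$ is constant and disputed, lower $q_L$ to $q_H$. This raises accuracy and satisfies (3), because $\chi(qu,qv)\le\chi(u,v)$ for $q\in[0,1]$. ∎

The function $C$ is convex in $(q_H,q_L)$, so part (ii) reduces the design problem to a convex program. When confidence is constant and the skill gap is small, however, there is little to gain. The following bound places no restriction on the decision rule.

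**Proposition 5.** *If $\alpha$ is constant and disputed, accuracy in every equilibrium of every mechanism is at most*
$$\max\{\alpha,\bar\upsilon\}+\frac{(\alpha-\upsilon_L)\sqrt\beta}{1-\upsilon_L}
\;\le\;\max\{\alpha,\bar\upsilon\}+\frac{(1-\pi)\Delta^2}{(1-\upsilon_L)\sqrt{\bar\upsilon(1-\bar\upsilon)}} .$$

*Proof.* A signal of accuracy $\upsilon$ disagrees with the algorithm with probability $\delta(\upsilon)=\alpha-(2\alpha-1)\upsilon$. Let $T$ be the overall probability of an override, and let $q$ be its probability given $\theta=H$ and $s\ne a$. Under $P^*$, an override has probability at least $q\delta(\upsilon^*)$. Merging the events in (2) into "override" and "no override" gives
$$q\delta(\upsilon^*)-T\le\sqrt{\beta T(1-T)} .\tag{10}$$

Overrides with $\theta=H$ and $s\ne a$ have probability $\pi q\delta(\upsilon_H)$ and add $\pi q(\upsilon_H-\alpha)$ to accuracy. An override with $\theta=L$ and $s\neq a$ has expected cost $c=(\alpha-\upsilon_L)/\delta(\upsilon_L)$. One with $s=a$ costs at least $2\alpha-1\ge c$. Hence
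$$\Pr(d=\omega)-\alpha\le\pi q(\upsilon_H-\alpha)-c\big(T-\pi q\delta(\upsilon_H)\big)=q(\bar\upsilon-\alpha)+c\big(q\delta(\bar\upsilon)-T\big).\tag{11}$$
Now $\delta(\bar\upsilon)-\delta(\upsilon^*)=(2\alpha-1)(\upsilon^*-\bar\upsilon)\le(2\alpha-1)\sqrt\beta/2$. Together with (10), this gives $q\delta(\bar\upsilon)-T\le\alpha\sqrt\beta$. The first bound follows from $\delta(\upsilon_L)\ge\alpha(1-\upsilon_L)$. The second follows from $\alpha-\upsilon_L<\Delta$ and $\upsilon^*-\bar\upsilon<(1-\pi)\Delta$. ∎

When the algorithm is exactly as accurate as the average worker, the first-best improves on it by $\pi(1-\pi)\Delta$. Holding $\pi$ and $\bar\upsilon$ fixed, the share of this gain that any mechanism can recover vanishes as $\Delta\to0$.

Weitzner's numerical example has $\pi=\frac12$, $\upsilon_L=0.55$, $\alpha=0.60$ and $\upsilon_H=0.62$. His equilibrium has accuracy of about $0.585$, and the first-best has $0.61$. Here (10) gives $q\le(T+0.036\sqrt T)/0.479$. By (11), the gain over the algorithm is then at most
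$$0.0343\,q-0.102\,T\;\le\;0.0026\sqrt T-0.03\,T\;<\;0.00006 .$$
A better mechanism removes the harm that the worker does, but it recovers less than $0.6\%$ of his potential contribution.

These results suggest that the threat to workers need not grow steadily as algorithms improve. An algorithm of constant, intermediate accuracy can make a worker's information nearly unusable. A better algorithm that is often decisive can allow the firm to use all of it.

## 6 Model Discussion and Applications

The exact condition (9) uses two skill levels and a symmetric binary outcome. The possibility of a cure does not.

Consider finite sets of states, decisions, signals, algorithm outputs and skill levels, and any payoff for the firm that depends on the decision and the state. Skill is independent of the state, and both have full support. Skill $\theta$ has market value $v_\theta\in[0,1]$, strictly increasing in $\theta$, and the worker's payoff is the market's expectation of $v_\theta$. The market still sees the algorithm's output, the decision and the state. Let $p$ be the worker's posterior over states given his skill and signal.

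**Assumption 1.** *(a) Given the state, the algorithm's output is independent of the worker's skill and signal. (b) Higher skill levels have more informative signals in the sense of Blackwell (1953). (c) Every posterior $p$ has full support. (d) For each state $\omega$, the distribution of $p(\omega)$ differs between the lowest and highest skill levels.*

**Proposition 6.** *Under Assumption 1, there is an $\varepsilon>0$, independent of the algorithm, such that the firm can obtain at least a share $\varepsilon$ of the first-best gain over the algorithm alone. If each state has a unique best decision, there is also an $\varepsilon'>0$ such that the first-best is implementable for every algorithm whose best guess of the state is wrong with probability at most $\varepsilon'$.*

*Proof.* See Appendix. ∎

The proof uses grades to cancel the reputational effect of the public decision, leaving the worker with the logarithmic scoring rule of Good (1952). Paying in the probability of a fixed prize is an old device (Roth and Malouf, 1979). Here the size of the prize is itself set by Bayes' rule.

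The results have three main limits. First, I prove that (2) is sufficient only for ordered rules. Rules that are not ordered are covered by the impossibility results, but I do not characterize them. Second, implementation means that some equilibrium delivers the rule. Babbling equilibria remain, as in other cheap-talk models. Third, reports must stay confidential from whoever sets the wage. This is natural when the wage comes from an outside market. When the worker's own manager sets it, a third party or the software must hold the reports.

The first-best mechanism otherwise asks little of the firm. Its decisions are optimal given truthful reports, and a firm that cares only about accuracy has no reason to alter the grades. It best fits tasks such as medical screening, where an algorithm is often very confident and outcomes are eventually verified. The distribution of $\alpha$ in (9) should then be read as conditional on what everyone can see about the case when the worker reports.

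## 7 Conclusion

In the two-skill model, one inequality determines whether reputational algorithm aversion can be cured while the algorithm's output, the decision and the outcome stay public. If the algorithm's confidence is constant and lies between the two skill levels, no mechanism cures it. If the algorithm is decisive often enough, sealed forecasts and partial forgiveness do. A firm may therefore benefit from asking its workers about cases in which it will not use their answers.

## A Additional Proofs

**Proof of Lemma 1.** Fix a cell. Since $q_L\le q_H$, a low-skill claim leads to $F$ at least as often as a high-skill claim with the same forecast. Thus $M(F)\ge\bar\upsilon b_++(1-\bar\upsilon)b_-$. Because $\bar\upsilon<\upsilon^*$, this implies $\tau\ge\bar\upsilon/\upsilon^*$. Using $\upsilon^*<\upsilon_H$,
$$\tau\upsilon^*\ge\bar\upsilon\ge\pi\upsilon_H,\qquad \tau(1-\upsilon^*)\ge\bar\upsilon\,\frac{1-\upsilon_H}{\upsilon_H}\ge\pi(1-\upsilon_H).\tag{A1}$$
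High-skill claims contribute $\pi\upsilon_Hb_+$ and $\pi(1-\upsilon_H)b_-$ to the two targets in (4). By (A1), the remainders are nonnegative. They add up to the probability of a low-skill claim on $F$, so the grades are feasible.

The cell is independent of skill, so posteriors within it average to $\pi$. Also $D=\sum(P_H-P_L)(\mu-\pi)\ge0$, because the two factors have the same sign at every record.

Suppose the algorithm was right. Every correct forecast then leads to $F$. By (A1), a low-skill worker passes with probability $(\tau\upsilon^*-\pi\upsilon_H)/(1-\pi)\ge\upsilon_L$, so all his correct forecasts pass. Hence $h_+=\ell_+$ and (5) holds.

Suppose the algorithm was wrong. On $F$, the posteriors after a pass and a fail are
$$\mu_+=\frac{\pi\upsilon_H}{\tau\upsilon^*}\;>\;\mu_-=\frac{\pi(1-\upsilon_H)}{\tau(1-\upsilon^*)} .$$
If a pass on $F$ has probability zero, define $\mu_+$ by the same formula. Let $\mu_O$ be the posterior after an override, with $\mu_O=1$ if $q_H=0$. From $q_L\le q_H$ and (A1),
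$$\mu_O\ge\pi\upsilon_H/\bar\upsilon\ge\mu_+ .$$
Let $k$ be the probability of failing given a low-skill claim and a correct forecast. Measuring payoffs relative to $\mu_+$,
$$h_+-\ell_+=(q_H-q_L)(\mu_O-\mu_+)+k(\mu_+-\mu_-)\ge0,$$
$$D=(\upsilon_Hq_H-\upsilon_Lq_L)(\mu_O-\mu_+)+\big(P_L(\text{fail})-P_H(\text{fail})\big)(\mu_+-\mu_-).$$
Since $\upsilon_Hq_H-\upsilon_Lq_L\ge\upsilon_H(q_H-q_L)$, it remains to show that
$$P_L(\text{fail})-P_H(\text{fail})\ge\upsilon_Hk .$$
If $k=0$, this holds because $\mu_-$ is the lowest posterior in the cell and is therefore at most $\pi$. If $k>0$, the priority rule makes every incorrect forecast fail. The difference is then $\Delta+\upsilon_Lk\ge\upsilon_Hk$. ∎

**Proof of Lemma 2.** Under truthful reporting, each report occurs together with every possible $(\omega,a,\alpha)$. No deviation therefore leaves the equilibrium path. By symmetry, a forecast that is correct with probability $r$ earns
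$$h(r)=rh_++(1-r)h_-\qquad\text{or}\qquad \ell(r)=r\ell_++(1-r)\ell_- ,$$
depending on the claim. Type $\theta$ has $r=\upsilon_\theta$ if he reports his signal and $r=1-\upsilon_\theta$ otherwise.

Since $G=0$, the two lines meet at $r=\upsilon_L$, at a value $U$. Then $D=h(\upsilon_H)-U$, so $h$ has slope $D/\Delta$, which is nonnegative by (5). Because $\upsilon_H(1-\upsilon_L)>\Delta$,
$$h_+-U=(1-\upsilon_L)D/\Delta\ge D/\upsilon_H .\tag{A2}$$
Together with (5), this gives $U\le\ell_+\le h_+$. The slope of $\ell$ is $(\ell_+-U)/(1-\upsilon_L)$, so it lies between zero and the slope of $h$.

Both lines are nondecreasing, so reporting the signal is optimal after either claim. The low-skill worker is indifferent between the claims. The high-skill worker weakly prefers the high-skill claim, since $h(\upsilon_H)\ge\ell(\upsilon_H)$.

Finally, suppose $h_+>\ell_+$. Then $D>0$ and (A2) is strict, so $U<\ell_+<h_+$. All of the comparisons above are then strict, except the low-skill worker's indifference between claims. ∎

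**Proof of Proposition 6.** Let $\rho$ be the prior over states, and let $\underline p>0$ be the smallest probability in any of the worker's posteriors. Define
$$S_\omega(p)=1-\frac{\log p(\omega)}{\log\underline p}\in[0,1].$$
By Bayes' rule,
$$E[\log p(\omega)\mid\omega,\theta]=E[p(\omega)\log p(\omega)\mid\theta]/\rho(\omega).$$
A more informative signal spreads the distribution of $p(\omega)$ in the convex order, and $x\log x$ is strictly convex. By Assumption 1(b) and (d), this expression is nondecreasing in $\theta$ and not constant. Skill is independent of the state, so
$$\gamma=\min_\omega\operatorname{Cov}\big(v_\theta,S_\omega(p)\mid\omega\big)\in(0,\tfrac14].$$
Set $\varepsilon=\gamma^2/4$.

**Claim 1.** *Let $A$ be an event determined by the algorithm's output $a$ and an independent public coin, with $\Pr(A\mid\omega)\le\varepsilon$ for all $\omega$. Any rule that uses $(a,p)$ on $A$ and only $a$ off $A$ is implementable.*

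*Proof.* Before seeing $a$ or the coin, the worker reports one of the finitely many possible posteriors. By Assumption 1(a) and (c), every report is on the equilibrium path for each possible $(a,\omega)$. On $A$, the firm gives no grade. Let $n_\omega(p)\in[0,\varepsilon]$ be the contribution of $A$ to the expected payoff from report $p$ in state $\omega$, when the market expects truthful reports. Define
$$R_\omega(p)=\tfrac\gamma4S_\omega(p)-n_\omega(p),\qquad \Gamma_\omega=\operatorname{Cov}\big(v_\theta,R_\omega(p)\mid\omega\big),\qquad \sigma_\omega=1-\Pr(A\mid\omega).$$
Then $\Gamma_\omega\ge\gamma^2/4-\varepsilon/4=3\gamma^2/16$ and $\sigma_\omega\ge63/64$. The values of $R_\omega$ lie in an interval of length at most
$$\gamma/4+\varepsilon\le5\gamma/16\le\sqrt{\sigma_\omega\Gamma_\omega}.$$
Let $\bar R_\omega=E[R_\omega(p)\mid\omega]$. Off $A$, the firm passes report $p$ with probability
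$$\frac12+\frac{R_\omega(p)-\bar R_\omega}{2\sqrt{\sigma_\omega\Gamma_\omega}}\in[0,1].$$
Off $A$, the public facts say nothing about $(\theta,p)$ beyond what $\omega$ does. Half of all workers pass, and Bayes' rule gives payoffs of $E[v_\theta]\pm\sqrt{\Gamma_\omega/\sigma_\omega}$ after a pass and a fail. The total payoff from report $p$ in state $\omega$ is therefore
$$n_\omega(p)+\sigma_\omega E[v_\theta]+R_\omega(p)-\bar R_\omega=\tfrac\gamma4S_\omega(p)+\sigma_\omega E[v_\theta]-\bar R_\omega .$$
This is a fixed positive multiple of $\log p(\omega)$ plus a term that does not depend on the report. The logarithmic score is strictly proper, so truthful reporting is strictly optimal. ∎

The posterior given all information is proportional to $p(\omega)\Pr(a\mid\omega)$, so the first-best depends only on $(a,p)$. For the first statement of the proposition, let $A$ be a coin toss with probability $\varepsilon$. Use the first-best on $A$ and the best decision given $a$ otherwise.

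For the second statement, the posteriors $p$ are bounded away from zero and each state has a unique best decision. There is therefore an $\eta>0$ with the following property: if the posterior given $a$ puts more than $1-\eta$ on a state, then that state's best decision is first-best for every $p$. Let $A$ be the set of all other outputs. If the algorithm's best guess is wrong with probability at most $\varepsilon'$, then $\Pr(A)\le\varepsilon'/\eta$. Taking $\varepsilon'=\varepsilon\eta\min_\omega\rho(\omega)$ gives $\Pr(A\mid\omega)\le\varepsilon$ for every $\omega$, and Claim 1 implements the first-best. ∎
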